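# Confidence Levels for Swarm Signal Temporal Logic from Marginal Bounds: Guarantees Independent of the Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent monitoring a robot swarm can bound, for each atomic proposition and time slot, the probability that the proposition is false. Yan and Julius combine such bounds recursively into a confidence level for a Swarm Signal Temporal Logic (SwarmSTL) formula. In this paper, we ask for the smallest bound on the risk of violation that follows from these marginal bounds alone. The recursive rules can overstate it by a power of the window length. We prove that, for every bounded-time formula of depth $h$, a single union bound is within a factor $2^{16h}$ of the optimum, whatever the time bounds. Exponential dependence on $h$ is necessary for union bounds. For each fixed formula shape and fixed $\varepsilon>0$, we also compute a valid bound within a factor $1+\varepsilon$ of the optimum, using linear programs of size linear in the horizon. The constants grow very quickly with $h$ and $1/\varepsilon$. Exact computation is NP-hard for one fixed shape, and there is no fully polynomial approximation scheme unless P = NP.

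## I. INTRODUCTION

A robot swarm is usually specified through collective features, such as its centroid, that no single robot observes. In the framework of Yan and Julius [1], each agent estimates these features by consensus and turns an error bound into a *confidence level* for each atomic proposition. It then applies *monitoring rules* to obtain a confidence level for a SwarmSTL formula [2].

These rules add risks across conjunctions and take the least risk across disjunctions. When time windows are nested, they charge for the same evidence many times. For example, suppose a swarm must never be away from a delivery zone for 1000 consecutive slots. One well-observed visit settles 1000 overlapping windows, but the rules pay for each window separately. Sampling faster, with the same accuracy, lowers the reported confidence.

In this paper, we ask how much confidence the atomic confidence levels justify when, as in [1], nothing else about the joint distribution is used. For discrete-time formulas with finite time bounds, we give two answers.

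First, an agent can trust a suitable set of samples and pay for each of them once. The best such set overstates the optimal risk bound by at most $2^{16h}$, where $h$ is the depth of the formula (Theorem 1). This factor does not depend on the window lengths, the horizon or the risks. It must be exponential in $h$, even with one atomic proposition (Proposition 1).

Second, rules that go beyond a single union bound can remove almost all of this loss. When the formula is fixed apart from its time bounds, every fixed factor $1+\varepsilon$ is attainable in time polynomial in the horizon (Theorem 2). Unless P = NP, neither exactness nor polynomial dependence on $1/\varepsilon$ is possible (Proposition 2). The constants in both theorems are large. The results determine how the problem scales with time, and we do not claim a practical implementation.

**Related Work.** Farahani et al. [3] conservatively decompose STL chance constraints for control, and pacSTL [4] applies Fréchet inequalities at selected time points. Conformal methods [5] use more information, namely calibration trajectories. We know of no earlier efficient rule for general nested formulas whose loss against the marginal optimum is bounded independently of the time bounds.

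Hailperin [6] expresses the optimum for any Boolean function as a linear program of exponential size. Tractable cases are known in network reliability [7] and combinatorial optimization [8]. The latter work also proves hardness results and derives compact linear programs from dynamic programs, as we do in Section V. Theorem 1 rests on an approximate form of Lehman's width–length inequality [9].

We borrow the splitting of sliding windows from van Herk and from Gil and Werman [10], and the reduction of a timed operator to windows and an untimed operator from Donzé et al. [11]. Replacing a variable by copies is called dissociation in [12], and random shifting goes back to [13]. The new ingredients are the width–length inequality for temporal operators (Lemma 3) and a folding of the time axis that handles arbitrary delays (Lemma 4).

## II. SWARM FEATURES AND SWARMSTL

### A. Generalized Moments and Formulas

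A swarm has $N$ agents at positions $s^1,\dots,s^N$. A *generalized moment* is an average $\frac1N\sum_jP(s^j)$, where $P$ is a polynomial. An atomic proposition $\pi$ is a linear inequality in generalized moments. The formulas are

$$\phi:=\top\mid\pi\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\phi_1\mathcal S_{[k_1,k_2]}\phi_2\mid\phi_1\mathcal U_{[k_1,k_2]}\phi_2,$$

with integers $0\le k_1\le k_2$. The events of [2] can be treated as atomic propositions with known values. For convenience, time slots range over $\mathbb Z$.

The formula $\phi_1\mathcal S_{[k_1,k_2]}\phi_2$ holds at $k$ if, for some $k'\in[k-k_2,k-k_1]$, $\phi_2$ holds at $k'$ and $\phi_1$ holds throughout $[k',k]$. The operator $\mathcal U$ is its mirror image in time. The past operators "eventually" and "always" are $\Diamond_I\phi=\top\mathcal S_I\phi$ and $\Box_I\phi=\neg\Diamond_I\neg\phi$.

The *depth* $h$ is the largest number of operators other than $\neg$ on a branch of the parse tree. The *horizon* $H=H(\phi)$ is the largest sum of upper time bounds on a branch. The *shape* of $\phi$ is the formula with its time bounds erased.

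### B. Certificates and Refutations

A *literal* is an atomic proposition or its negation. A *sample* is a pair $i=(\ell,t)$ of a literal and a slot, and $x_i\in\{0,1\}$ is its truth value.

Fix the evaluation time $k$. Expand the temporal operators and push negations to the atoms. This expresses $\phi$ at $k$ as a monotone Boolean function $F(x)$ of finitely many samples. We exclude the trivial case in which $F$ is constant.

**Definition 1.** Let $G$ be a monotone Boolean function. A set of variables is a *certificate* if setting them to 1 forces $G=1$. It is a *refutation* if setting them to 0 forces $G=0$. For nonnegative weight vectors $q,y$, let $c_1(G)$ be the least $q$-weight of a certificate and $c_0(G)$ the least $y$-weight of a refutation. An empty minimum is $\infty$.

## III. PROBLEM STATEMENT AND APPROACH

**Assumption 1.** The agent knows *risks* $q_i\in[0,1]$ such that $\Pr(x_i=0)\le q_i$, all under one probability measure. It uses no other information about the joint law, including logical relations between literals.

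In [1], the risks come from Markov's inequality and the consensus error bound. We take them as given, so any valid source of risks can be used. Define

$$R^*=\max\{\Pr(F=0):\ \Pr(x_i=0)\le q_i\text{ for all }i\},$$

where the maximum is over all laws of $x$. Then $1-R^*$ is the highest confidence level justified under Assumption 1. The best union bound is

$$R^{\rm ub}=\min\{1,c_1(F)\}\ \ge\ R^*.$$

The rules of [1] produce a bound $R^{\rm rec}$ by using sums for $\wedge$, minima for $\vee$, and

$$R^{\rm rec}(\phi_1\mathcal S_{[k_1,k_2]}\phi_2,k)=\min_{k'\in[k-k_2,k-k_1]}\Big\{R^{\rm rec}(\phi_2,k')+\sum_{t=k'}^kR^{\rm rec}(\phi_1,t)\Big\}.$$

They apply to $\Box$ through $\Box_{[0,L]}\psi=\psi\,\mathcal S_{[L,L]}\top$. If all risks equal $q_0$, they give $(L+1)^jq_0$ for $(\Box_{[0,L]}\Diamond_{[0,L]})^j\pi$. However, the single sample $(\pi,k-jL)$ is a certificate, so $R^*\le q_0$. This leads to two problems.

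**Problem 1:** Determine whether $R^{\rm ub}/R^*$ is bounded independently of the time bounds.

**Problem 2:** Determine how accurately an agent can compute $R^*$ in polynomial time.

Both solutions use the following form of Hailperin's program [6].

**Lemma 1.** $R^*=\min\{1,\nu(F)\}$, where

$$\nu(F)=\min\{\langle q,y\rangle:\ y\ge0,\ c_0(F)\ge1\}.\tag{1}$$

*Proof.* By linear programming duality, $\nu(F)$ is the largest total mass of a *packing*, that is, of numbers $z_B\ge0$ indexed by refutations with $\sum_{B\ni i}z_B\le q_i$ for all $i$. An admissible law gives a packing, with $z_B$ the probability that the zero set of $x$ is $B$. Conversely, a packing scaled to mass at most 1 gives an admissible law when the remaining mass is placed on the all-true assignment. ∎

For **Problem 1**, we rewrite $\phi$ as a tree of scans, each with one bit of memory. We then bound the product $c_1c_0$ by induction, exchanging true and false at each level. This is done in Section IV.

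For **Problem 2**, the obstacle is that one sample is read at several distant times. Section V reorders time so that almost all readings of a sample occur together.

## IV. UNION BOUNDS WITH A TIME-INDEPENDENT GUARANTEE

### A. Scan Trees

**Definition 2.** A *scan tree* over a finite integer interval $J$ is a rooted tree with at most five children per node. Each node $v$ carries Boolean functions $v_t$, $t\in J$.

- At a leaf, each $v_t$ is a variable or a constant.
- At a *forward* node, $v_t=f_{v,t}(\text{children at }t,\ v_{t-1})$.
- At a *backward* node, $v_t=f_{v,t}(\text{children at }t,\ v_{t+1})$.

Each $f_{v,t}$ is an arbitrary monotone function. Its last argument is absent at the slot where the scan starts. The tree is *simple* if no variable occurs twice among the leaf values.

The dual of a Boolean function is $G^*(x)=1-G(\mathbf 1-x)$. Dualizing every $f_{v,t}$ and every constant leaf value gives a scan tree with values $v_t^*$.

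**Lemma 2.** There is a scan tree over $J=[k-H,k+H]$, with height at most $2h$ and at most $6^h$ leaves, whose root $u$ satisfies $u_k=F$. Each nonconstant leaf carries $t\mapsto x_{(\ell,t-\delta)}$ for some literal $\ell$ and integer *offset* $|\delta|\le H$.

*Proof.* For each subformula $\psi$ and offset $\delta$, we build a tree whose root at $t$ represents $\psi$ at $t-\delta$ whenever $[t-H(\psi),t+H(\psi)]\subseteq J$.

Atoms and $\top$ are leaves. For $\wedge$ and $\vee$, add a root that ignores its memory. For $\neg$, dualize the tree and replace each literal by its opposite.

For $\psi=\psi_1\mathcal S_{[k_1,k_2]}\psi_2$, let $Z(t)=\psi_1(t)\wedge(\psi_2(t)\vee Z(t-1))$. Then

$$\psi(t)=\Big(\bigwedge_{r=0}^{k_1-1}\psi_1(t-r)\Big)\wedge\Big(\bigvee_{r=k_1}^{k_2}\psi_2(t-r)\Big)\wedge Z(t-k_1).\tag{2}$$

Indeed, suppose the disjunction is true, and let $t'$ be the last slot up to $t-k_1$ at which $\psi_2$ holds. Then $Z(t-k_1)$ says that $\psi_1$ holds on $[t',t-k_1]$. In particular, (2) is unaffected by values before $t-k_2$.

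The last factor of (2) is a forward scan of two shifted subtrees. The other factors are sliding windows, the first being omitted if $k_1=0$. For a window of length $L$, partition $\mathbb Z$ into blocks of length $L$. If $t$ lies in the block $[c,c+L-1]$, then

$$\bigwedge_{r=0}^{L-1}a(t-r)=\bigwedge_{s=c}^{t}a(s)\ \wedge\ \bigwedge_{s=t}^{c+L-2}a(s-L+1).$$

The two terms are a forward scan and a backward scan, each restarted in every block and each using one shifted subtree. Disjunctions are treated in the same way.

Thus (2) is a memoryless function of at most five scans, which together use at most six subtrees. Only subtree values within distance $k_2$ of $t$ matter, and offsets change by at most $k_2$. The construction for $\mathcal U$ is the mirror image. ∎

Samples that occur in the tree but not in $F$ are given risk 1. This changes neither $R^*$ nor $R^{\rm ub}$.

We will *split* samples, which means replacing different occurrences of a sample by different copies. Each copy inherits the weights of its original. If $G$ is the resulting root value at $k$, monotonicity gives the following fact.

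**(S)** The originals of a certificate of $G$ form a certificate of $F$ of no larger weight. The same holds for refutations.

### B. A Width–Length Inequality

Say that $G$ has *gap at most $K$* if, for all $q,y\ge0$ and $\lambda>0$,

$$c_1(G)\ge\lambda\quad\Longrightarrow\quad c_0(G)\le K\langle q,y\rangle/\lambda.$$

Constant functions satisfy this trivially. For other functions it says $c_1(G)c_0(G)\le K\langle q,y\rangle$. Duality exchanges certificates and refutations, so $G$ has gap at most $K$ if and only if $G^*$ does.

**Lemma 3.** Let $u$ be the root of a simple scan tree over $J$ of height at most $d$. For every $A\subseteq J$, the function $\bigvee_{t\in A}u_t$ has gap at most $90^d$.

*Proof.* We use induction on $d$. If $u$ is a leaf, the function is constant or a disjunction of distinct variables. In the latter case $c_1c_0=(\min_iq_i)\sum_iy_i\le\langle q,y\rangle$, with $i$ ranging over those variables.

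Now let $u$ be internal, and write $M=\langle q,y\rangle$. The subtrees rooted at distance $j\ge1$ from $u$ have disjoint variables and height at most $d-j$. Also, $c_1$ of a disjunction is the least $c_1$ of its terms. The induction hypothesis therefore gives:

**(∗)** For every $\mu>0$, some set of $y$-weight at most $90^{d-j}M/\mu$ refutes every $v_t$ such that $v$ is at distance $j$ and $c_1(v_t)\ge\mu$.

*Step 1: roots without memory.* Let $g_t$ be a monotone function of the children of $u$ at $t$, and suppose $c_1(g_t)\ge\lambda$ for all $t\in A$. Take the set given by (∗) with $j=1$ and $\mu=\lambda/5$. Set its variables to 0 and all others to 1.

Every child value that remains true has $c_1<\lambda/5$. If some $g_t$ with $t\in A$ were true, the union of the cheapest certificates of its true children would certify $g_t$ with weight below $\lambda$. This is impossible, so $\bigvee_{t\in A}g_t$ has gap at most $5\cdot90^{d-1}$.

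The argument applies to every simple tree of height at most $d$, including the dual tree. Hence

$$\bigwedge_{t\in A}g_t\ \text{ has gap at most }5\cdot90^{d-1}.\tag{3}$$

*Step 2: heavy values.* By symmetry in time, assume $u$ is forward. Let $\alpha_t$ and $\beta_t$ be the values of $f_{u,t}$ with its memory argument set to 1 and 0, respectively. At the first slot, both equal $u_t$. By monotonicity,

$$u_t=\bigvee_{s\le t}\Big(\beta_s\wedge\bigwedge_{s<r\le t}\alpha_r\Big).\tag{4}$$

Suppose $c_1(u_t)\ge\lambda$ for all $t\in A$. For $v$ at distance $j\ge1$, call $v_t$ *heavy* if $c_1(v_t)\ge30^{-j}\lambda$, and *light* otherwise. By (∗), all heavy values are refuted by a set $B_0$ with

$$y(B_0)\le\sum_{j=1}^d30^j90^{d-j}M/\lambda\le\tfrac12\,90^dM/\lambda.\tag{5}$$

Any collection of light values, at most one per node, has a common certificate of weight at most

$$\sum_{j\ge1}5^j30^{-j}\lambda=\lambda/5.\tag{6}$$

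*Step 3: localization.* Traverse $J$ from left to right. Close the current *segment* $I$ as soon as $c_1(\bigwedge_{t\in I}\alpha_t)\ge\lambda/3$. An unfinished remainder may be left at the end.

For each segment $I$, restrict the tree to $I$. Each internal node other than $u$ receives at most one memory value from outside $I$. Replace that value by 0 if it is heavy and by 1 if it is light. Let $\alpha_t^I$ be the resulting version of $\alpha_t$. Since all updates are monotone:

- if all heavy values are false at $x$, then $\alpha_t(x)\le\alpha_t^I(x)$;
- if all light incoming values are true at $x$, then $\alpha_t(x)\ge\alpha_t^I(x)$.

The second statement and (6) give

$$c_1\Big(\bigwedge_{t\in I}\alpha_t^I\Big)\ge\frac\lambda3-\frac\lambda5=\frac{2\lambda}{15}.$$

Let $M_I$ be the part of $M$ due to variables read at slots in $I$. Applying (3) to the restricted tree gives a refutation $B_I$ of $\bigwedge_{t\in I}\alpha_t^I$ with

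$$y(B_I)\le\tfrac{75}{2}\,90^{d-1}M_I/\lambda.$$

The tree is simple, so $\sum_IM_I\le M$. With (5), the set $B=B_0\cup\bigcup_IB_I$ satisfies

$$y(B)\le\big(\tfrac12+\tfrac5{12}\big)90^dM/\lambda\le90^dM/\lambda.$$

*Step 4: $B$ is a refutation.* Let $x$ be zero exactly on $B$. All heavy values are false at $x$, so every segment contains a slot $r$ with $\alpha_r(x)=0$.

Suppose $u_t(x)=1$ for some $t\in A$, and let $s$ index a true term of (4). The interval $(s,t]$ contains no whole segment, so it contains at most one right endpoint $e$ of a segment. Removing $e$, if it exists, leaves at most two intervals. Each lies in the remainder or in a segment minus its right endpoint. The conjunction of the $\alpha_r$ over each of them therefore has $c_1<\lambda/3$.

Both $\beta_s$ and $\alpha_e$ are true at $x$, and their true children are light. Each thus has $c_1<5\lambda/30=\lambda/6$. By (4),

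$$c_1(u_t)<2\cdot\frac\lambda3+2\cdot\frac\lambda6=\lambda,$$

a contradiction. ∎

**Theorem 1.** Under Assumption 1, every formula of depth $h$, with any finite time bounds and any risks, satisfies

$$R^*\le R^{\rm ub}\le2^{16h}R^*.$$

*Proof.* In the tree of Lemma 2, give every occurrence of a sample its own copy, and call the resulting function $G$. The tree is now simple. Each leaf reads a given sample at most once, so a sample has at most $6^h$ copies.

Take $y$ optimal in (1), so that $c_0(F)\ge1$. By (S) and Lemma 3,

$$c_1(F)\le c_1(F)c_0(F)\le c_1(G)c_0(G)\le90^{2h}\,6^h\,\nu(F).$$

Since $6\cdot90^2<2^{16}$, Lemma 1 completes the proof. ∎

### C. Dependence on the Depth

**Proposition 1.** For every $j\ge1$, there are a formula with one atomic proposition and $2j+1$ operators, each a $\Box$ or a $\Diamond$, and risks for which $R^{\rm ub}=1$ and $R^*\le(3/4)^j$.

*Proof.* Let $\psi_0=\pi$ and

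$$\psi_{i+1}=\Box_{[0,\,6\cdot10^i]}\Diamond_{[0,\,5\cdot10^i]}\psi_i.$$

Evaluate $\phi=\Diamond_{[0,k]}\psi_j$ at $k=2\cdot10^j$. For $0\le i\le j$, put

$$\Lambda_i=\Big\{2\sum_{r=i}^{j-1}d_r10^r:\ d_r\in\{0,1,2\}\Big\},\qquad o_i=\tfrac23(10^i-1).$$

Give $\pi$ risk $2^{-j}$ on $\Lambda_0$ and risk 1 elsewhere.

Suppose $\pi$ is false outside $\Lambda_0$. We show by induction that $\psi_i$ is true only in the *cells* $o_i+b+[0,10^i)$, $b\in\Lambda_i$. Call a cell *occupied* if $\psi_i$ is true somewhere in it.

Let $P=10^i$ and $b\in\Lambda_{i+1}$. The three cells indexed by $b$, $b+2P$ and $b+4P$ lie in $o_i+b+[0,5P)$. If any is occupied, let $t^-$ and $t^+$ be the first and last true slots in them. They make $\Diamond_{[0,5P]}\psi_i$ true on $[t^-,t^++5P]$. Distinct values of $b$ differ by at least $20P$, so these intervals are separated by false slots.

Applying $\Box_{[0,6P]}$ leaves $[t^-+6P,\,t^++5P]$, which lies in the cell $o_{i+1}+b+[0,10P)$. This interval is nonempty exactly when $t^+-t^-\ge P$, that is, when at least two of the three cells are occupied.

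The last cell lies in $[0,k]$. Thus $\phi$ restricts to the recursive majority of the $3^j$ samples in $\Lambda_0$. Every certificate of $F$ contains a sample of risk 1 or at least $2^j$ samples of $\Lambda_0$, so $R^{\rm ub}=1$. Every refutation contains at least $2^j$ samples of $\Lambda_0$. Taking $y=2^{-j}$ on $\Lambda_0$ and zero elsewhere in (1) gives $R^*\le(3/4)^j$. ∎

**Corollary 1.** Over all formulas of depth at most $h$, all time bounds and all risks with $R^*>0$, the supremum of $R^{\rm ub}/R^*$ is $2^{\Theta(h)}$ as $h\to\infty$.

## V. NEAR-OPTIMAL MONITORING RULES

### A. Folding the Time Axis

Let $\Delta$ be the set of offsets in Lemma 2. A sample at slot $s$ is read only at slots in $s+\Delta$. We seek an ordering of time that usually keeps these slots together and interrupts the scans at only a bounded number of places at once.

**Lemma 4.** Let $\Delta\subset\mathbb Q$ have between 1 and $m$ elements. Let $Q\ge3$ be an integer and $W=(2Q^{m+1})^m$. One can construct a list of at most $Q^{m(m+2)}$ maps $\kappa:\mathbb R\to\mathbb R$ such that:

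1. every value of $\kappa$ has at most $W$ preimages;
2. for every $c$, at most $W$ integer pairs $\{t,t+1\}$ have exactly one member in $\{\kappa<c\}$;
3. for every $s$, the fraction of the maps that are nonconstant on $s+\Delta$ is at most $3m/Q$.

*Proof.* If $|\Delta|=1$, use the identity. Otherwise translate $\Delta$ so that its minimum is 0, and let $D$ be its maximum.

Dirichlet's simultaneous approximation theorem gives an integer $1\le n\le Q^m$ such that every $n\delta/D$, $\delta\in\Delta$, is within $1/Q$ of an integer. With $p=D/n$, we can therefore write

$$\delta=n_\delta p+r_\delta,\qquad n_\delta\in\mathbb Z,\quad|r_\delta|\le p/Q,\quad r_0=r_D=0.$$

The set $\Delta'=\{r_\delta:\delta\in\Delta\}$ has fewer elements than $\Delta$.

Choose $\xi$ uniformly among the $nQ^2$ multiples of $p/Q$ in $[0,QD)$, and define

$$\Phi(t)=p\Big\lfloor\frac{t+\xi}{QD}\Big\rfloor+\big((t+\xi)\bmod p\big).$$

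This map cuts the line into blocks of length $QD$, cuts each block into $nQ$ rows of length $p$, and superimposes those rows. It is $nQ$-to-one. The set $\{\Phi<c\}$ consists of all blocks before a certain one, together with an initial part of each row of that block. Its indicator is therefore a sum modulo 2 of at most $2nQ$ indicators of half-lines $(-\infty,c')$.

Fix $s$. With probability at least $1-3/Q$, both

$$(s+\xi)\bmod QD<(Q-1)D\quad\text{and}\quad(s+\xi)\bmod p\in[p/Q,\ p-p/Q)$$

hold. In that case $\Phi(s+\delta)=\Phi(s)+r_\delta$ for every $\delta\in\Delta$. Thus $\Phi$ maps $s+\Delta$ onto a translate of $\Delta'$.

The set $\Delta'$ does not depend on $\xi$. Repeat the construction with $\Delta'$ and an independent shift, until one offset remains. This takes fewer than $m$ rounds. Let $\kappa$ be the composition, and list it for every choice of shifts.

Preimage counts multiply under composition, which proves 1. The numbers of half-lines also multiply, and each half-line separates just one pair $\{t,t+1\}$, which proves 2. A union bound over the rounds proves 3. ∎

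### B. Computing the Confidence Level

**Theorem 2.** Fix a formula shape and $\varepsilon>0$. Under Assumption 1, given any finite time bounds and rational risks, one can compute

- a number $\hat R$ with $R^*\le\hat R\le(1+\varepsilon)R^*$, using $O(1)$ linear programs with $O(H+1)$ variables and constraints each;
- a certificate of weight at most $(1+\varepsilon)c_1(F)$, using $O(1)$ shortest-path computations in acyclic graphs of size $O(H+1)$.

The implied constants depend only on the shape and $\varepsilon$. The running time is polynomial in $H$ and the bit length of the risks.

*Proof.* Translate time so that $k=0$. Take the tree of Lemma 2 and apply Lemma 4 to its offsets, with $m=6^h$ and $Q=\lceil\max\{3,3m^2/\varepsilon\}\rceil$. The maps are found by bounded searches, and their parameters are rationals with bounded denominators.

For each $\kappa$, let $J_1,\dots,J_r$ be its nonempty level sets in $J$, in increasing order of value. Call them *columns*. Give each column its own copy of every sample read at its slots, and let $G_\kappa$ be the resulting function.

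*Accuracy.* Let $n_i(\kappa)$ be the number of copies of the sample $i=(\ell,s)$. It is always at most $m$, and it is at most 1 if $\kappa$ is constant on $s+\Delta$. Its average over the list is therefore at most $1+\varepsilon$.

Every admissible law for $F$ gives one for $G_\kappa$ by making all copies equal. Hence $R^*(F)\le R^*(G_\kappa)$.

Conversely, take $y$ optimal for $F$ in (1). By (S), its inherited weights are feasible for $G_\kappa$, so

$$\nu(G_\kappa)\le\sum_in_i(\kappa)q_iy_i.$$

The right side has average at most $(1+\varepsilon)\nu(F)$. By Lemma 1, $\hat R=\min_\kappa R^*(G_\kappa)$ satisfies the claimed inequalities.

Similarly, all copies of an optimal certificate of $F$ together certify $G_\kappa$. Thus $c_1(G_\kappa)\le(1+\varepsilon)c_1(F)$ for some $\kappa$, and (S) returns a certificate of $F$ of no larger weight.

*Computation.* Let $A_a$ consist of $J_a$ and both members of every pair $\{t,t+1\}\subseteq J$ whose column indices $a'\le a''$ satisfy $a'\le a\le a''$.

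By property 1, $J_a$ and its neighbors account for at most $3W$ slots. By property 2, the other pairs account for at most $2W$ slots. Hence $|A_a|\le5W$. For each $t$, the set $\{a:t\in A_a\}$ is an interval, because it is a union of intervals containing the column index of $t$.

Build a graph with $r$ layers. A vertex in layer $a$ assigns bits to all $v_t$ with $t\in A_a$ and to the copies belonging to $J_a$. These bits must satisfy the defining equation of every $v_t$ with $t\in J_a$, including the leaves. Join vertices in consecutive layers when their common bits agree.

Each layer has bounded size, and $r\le2H+1$. By the interval property, a path through all layers gives a consistent solution of all the equations. The copies determine this solution uniquely, so such paths correspond bijectively to assignments of the copies.

Delete the vertices with $u_k=1$. Maximize the flow from the first layer to the last, subject to one constraint per copy: the total flow through vertices setting that copy to 0 is at most its risk. By path decomposition, this is the packing program in Lemma 1, and its value is $\nu(G_\kappa)$.

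For certificates, delete instead the vertices with $u_k=0$. Charge each vertex the risks of the copies it sets to 1. A shortest path gives an optimal certificate of $G_\kappa$. ∎

An agent reports the confidence level $1-\hat R$. The computation uses only its own risks and requires no additional communication. The constant in this construction is triply exponential in $h$.

### C. Limits of Efficient Rules

**Proposition 2.** For one fixed negation-free shape, deciding whether $R^*=1$ is NP-hard, even with unary time bounds and risks in $\{0,\frac12,1\}$. Unless P = NP, no algorithm for this shape attains the guarantee on $\hat R$ in Theorem 2 in time polynomial in the input size and $1/\varepsilon$.

*Proof.* Deciding whether a hypergraph has a 2-coloring with no monochromatic edge is NP-complete [14]. Take vertices $0,\dots,n-1$ and edges $E_0,\dots,E_{p-1}$, with $p\ge2$. Put $T=np$, and write the slots of $[0,T-1]$ as $rn+i$ with $0\le i<n$.

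We use four atomic propositions. The propositions $a$ and $b$ have risk $\frac12$ on $[0,T-1]$. The proposition $c$ has risk 0 at $rn+i$ when $i\notin E_r$, and $e$ has risk 0 at each slot $rn+n-1$. All other risks are 1. At $k=T-1$, evaluate

$$\begin{aligned}\phi={}&\Diamond_{[0,T-1]}(a\wedge b)\ \vee\ \Diamond_{[0,T-n-1]}(a\wedge\Diamond_{[n,n]}b)\\&\vee\ \Diamond_{[0,T-1]}\Big(e\wedge\big(\Box_{[0,n-1]}(a\vee c)\vee\Box_{[0,n-1]}(b\vee c)\big)\Big).\end{aligned}\tag{7}$$

Suppose a proper coloring exists. Exchange its two colors with probability $\frac12$, and let $a$ and $b$ at $rn+i$ indicate the two possible colors of $i$. Make samples of risk 0 true and samples of risk 1 false. This law is admissible and always violates (7), so $R^*=1$.

Now take any admissible law, and let $\gamma$ be the probability that (7) holds. Consider the at most $2T$ pairs $(a_t,b_t)$ and $(a_t,b_{t-n})$ within $[0,T-1]$. For each pair, both members are true with probability at most $\gamma$. Each member is false with probability at most $\frac12$, so by inclusion–exclusion both are false with probability at most $\gamma$.

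If $(2T+1)\gamma<1$, then with positive probability (7) fails, every pair has exactly one true member, and all samples of risk 0 are true. In such an outcome, $a_{rn+i}$ does not depend on $r$ and defines a coloring. The failure of the last disjunct says that no edge is monochromatic.

Hence $R^*\le1-1/(2T+1)$ when no proper coloring exists. Accuracy $\varepsilon=1/(2T+1)$ distinguishes the two cases. ∎

The same construction explains why Assumption 1 ignores logical relations. Suppose the optimum were taken only over laws with $b=\neg a$, and add to (7) its second disjunct with $a$ and $b$ exchanged. The worst-case risk would be 1 for colorable hypergraphs and 0 for all others. No multiplicative approximation would then be possible in polynomial time unless P = NP. Our bounds remain valid when such relations hold, but their near-optimality refers to Assumption 1.

## VI. CASE STUDY

We illustrate the three bounds on a supply task that can be solved by hand. Let $\pi$ say that the centroid lies in the half-plane serving as the delivery zone. At $k=10999$, an agent monitors

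$$\phi=\Box_{[0,9999]}\Diamond_{[0,999]}\pi.$$

This requires a visit in every window $[s,s+999]$ with $1\le s\le10000$. Suppose the risk of $\pi$ is $0.002$ when $t\bmod500<200$, and 1 otherwise.

The least risk in each window is $0.002$. The recursive rules add this value 10000 times, so $R^{\rm rec}=20$ and they give no confidence.

The ten samples at $1000,2000,\dots,10000$ form a certificate, so $R^{\rm ub}\le0.02$. The ten windows $[1,1000],\dots,[9001,10000]$ are disjoint refutations, and giving each of them mass $0.002$ is a packing. By Lemma 1, $R^*=R^{\rm ub}=0.02$. The agent may therefore report 98% confidence, and no rule under Assumption 1 may report more.

If the same task is sampled ten times faster with the same risk per sample, $R^{\rm rec}$ becomes 200 and $R^*$ remains $0.02$.

## VII. CONCLUSION

In this paper, we studied the best confidence level for a bounded-time SwarmSTL formula that follows from marginal bounds on its samples. The worst-case loss of the best union bound is exponential in the depth and independent of the time windows. For a fixed formula shape, the optimal risk bound can be approximated within any fixed factor greater than 1 in time polynomial in the horizon, although exact computation is NP-hard. The proofs use no special property of generalized moments, so they also apply to bounded discrete-time STL. Reducing the constants enough for onboard use remains open.
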